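# Stabilizing Unknown Sparse Dynamical Systems on a Single Sample Trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse linear time-invariant (LTI) systems can be identified from one trajectory of logarithmic length once a stabilizing controller is available. This paper determines the cost of obtaining that controller, measured by the largest value any state reaches along the way. The system has $n$ states, an unknown interconnection graph, at most $k$ nonzero coefficients in each state equation, and one-step gain at most $L>1$. It is assumed to be stabilizable, but it need not be stable, controllable or incoherent. We give a controller, computable in polynomial time for fixed $k$, that stabilizes every such system with overshoot $\exp\big((1+o(1))\sqrt{2(k+1)\log L\,\log n}\big)$. This is smaller than any power of $n$, whereas dense systems require overshoot exponential in $n$. Conversely, for every $\varepsilon>0$ there are uniformly stabilizable sparse systems on which every controller suffers overshoot $\exp\sqrt{2(1-\varepsilon)k\log L\,\log n}$, even under independent noise. The minimax overshoot is therefore $\exp\Theta(\sqrt{\log n})$, and the worst-case constant in the exponent is determined up to replacing $k$ by $k+1$.

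## 1 Introduction

Power networks, vehicle fleets and other large interconnected systems have many states, each driven by only a few others. This structure makes them learnable from very little data. Fattahi, Matni and Sojoudi [1], extending Bento, Ibrahimi and Montanari [2], showed that under an incoherence condition the Lasso recovers a sparse system from one trajectory whose length is logarithmic in the dimension. Their aim was to bring learned models into safety-critical loops in which the plant cannot be reset.

That result, like the related work on sparse learning and control [3, 4], starts from a stable plant or a given stabilizing controller. To obtain such a controller, [1] refers to the procedures of [5, 6], which do not exploit sparsity. Without structure, this preliminary step can be the most dangerous one. Chen and Hazan [7] proved that, on a single trajectory, the state of a dense system must in the worst case become exponentially large in $n$. The advantage of sparsity thus depends on whether it also helps before the loop has been closed.

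**Main contributions:** We prove upper and lower bounds on the overshoot of learning to stabilize a sparse system with an unknown graph.

- The upper bound is subpolynomial in $n$ and uses only $O(\sqrt{\log n})$ exploration steps. Both system matrices are unknown, the disturbance is an arbitrary bounded sequence, and stabilizability replaces controllability.
- The lower bound applies to all randomized and nonlinear controllers, with unlimited inputs and computation. For every $L>1$ and $k\ge2$, its exponent comes within a factor $\sqrt{1+1/k}$ of the upper bound as the stabilizability constant grows. The order $\sqrt{\log n}$ persists even if each state has its own known actuator.

**Paper organization:** Section 2 defines the problem. Section 3 presents the controller and the two theorems, compares them with earlier work, and discusses the assumptions. Section 4 concludes. All proofs are in the appendix.

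**Notation:** For a column vector, $\|\cdot\|$ is the $\ell_\infty$ norm. For a matrix, it is the induced norm, that is, the largest absolute row sum. Logarithms are natural and $[p]=\{1,\dots,p\}$. Constants hidden in $O(\cdot)$ may depend on fixed parameters such as $k$ and $L$, but never on the dimensions, the time or the failure probability.

## 2 Problem Statement

Consider the system
$$x(t+1)=Ax(t)+Bu(t)+w(t),\qquad \|x(0)\|\le1,\quad \|w(t)\|\le 1,\tag{1}$$
with unknown $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times m}$. A *controller* chooses $u(t)$ as a measurable function of $x(0),\dots,x(t)$ and its own random seed. The system is never reset. The *overshoot* is $\sup_t\|x(t)\|$, the quantity that must be compared with the operating limits of the individual subsystems.

Two requirements conflict. Locating the $k$ nonzero coefficients of a state equation takes about $k\log n$ nats of information. With a bounded signal-to-noise ratio this needs $\Omega(k\log n)$ steps, during which an unstable plant grows by a power of $n$. Larger inputs reveal more per step, but the plant amplifies them too. This leads to the question:

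*How small can the overshoot be, when nothing is known about the interconnection graph and no stabilizing controller is given?*

## 3 Main Results

**Assumption 1.** For known constants $k\ge2$, $L>1$, $C\ge1$ and $0<\rho<1$:

- **A1** (Sparsity) Every row of $[A\ \ B]$ has at most $k$ nonzero entries.
- **A2** (Bounded gain) $\|A\|\le L$ and $\|B\|\le L$.
- **A3** (Stabilizability) There exists an unknown $K_0$ such that $\|(A+BK_0)^t\|\le C\rho^t$ and $\|K_0(A+BK_0)^t\|\le C\rho^t$ for all $t\ge0$.

Neither $K_0$ nor the columns of $[A\ \ B]$ need be sparse.

Let $H$ be the least integer with $C\rho^H\le 1/4$, and put $\mu=HL^H$. Let $s$ be the least integer with $4^s\ge16\mu$, and put $\zeta=(160sC^2\mu^2)^{-1}$. Given a learning time $T$, the controller has three steps.

**Step 1 (Probe).** For $0\le t<T$, apply $u(t)=L^t\xi(t)$, where all entries of all $\xi(t)$ are independent and uniform on $[-1,1]$.

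**Step 2 (Fit).** Choose any $(\hat A,\hat B)$ that satisfies A1, A2 and
$$\|x(t+1)-\hat Ax(t)-\hat Bu(t)\|\le1,\qquad 0\le t<T.\tag{2}$$

**Step 3 (Repair and control).** Put $\hat G_j=\hat A^{jH}[\hat A^{H-1}\hat B\ \cdots\ \hat A\hat B\ \ \hat B]$. Find $\tilde F\in\mathbb R^{n\times n}$ and $K\in\mathbb R^{mH\times n}$ such that
$$\|\tilde F\|\le\mu,\quad \|K\|\le C,\quad \|\tilde F+\hat G_0K\|\le\tfrac38,\quad \|\tilde F\hat G_j-\hat G_{j+1}\|\le2\mu\zeta\ \ (0\le j<s).\tag{3}$$
If there is no solution, set $K=0$. At each time $T+qH$, $q\ge0$, use the $H$ blocks of $Kx(T+qH)$ as the next $H$ inputs.

Step 2 is feasible because the true system satisfies (2). Enumerating the supports of each row reduces it to at most $n(n+m)^k$ small linear programs. Step 3 is a single linear program.

**Theorem 1.** *Let $0<\delta<1$ and $\Lambda=(k+1)\log(n+m)+\log(1/\delta)$. There are a constant $\Gamma=\Gamma(k,L,C,\rho)$ and a learning time $T\le\sqrt{2\Lambda/\log L}+\Gamma$ with the following property. For every system satisfying Assumption 1, and every initial state and disturbance sequence independent of $\xi$, these statements hold with probability at least $1-\delta$:*

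1. *(Overshoot) For all $t\ge0$,*
$$\max\{\|x(t)\|,\|u(t)\|\}\le\Gamma\sqrt\Lambda\,\exp\sqrt{2\Lambda\log L}.\tag{4}$$
2. *(Stabilization) For all $t\ge T$,*
$$\max\{\|x(t)\|,\|u(t)\|\}\le\Gamma e^{-(t-T)/\Gamma}\|x(T)\|+\Gamma.$$

*If Step 1 uses $u(t)=L^{2t}\xi(t)$ and the exponent in (4) is doubled, then with probability at least $1-\delta$ both statements hold simultaneously for all initial states and disturbances in (1), including those that depend on $\xi$.*

The next theorem shows that this controller is close to optimal.

**Theorem 2.** *Fix $k\ge2$, $L>1$ and $0<\rho<1$. Let $m=n$ and $x(0)=0$, and let all disturbance entries be independent and uniform on $[-1,1]$. In each case below, there is a distribution over systems satisfying Assumption 1 under which the stated inequality holds with probability $1-o(1)$ as $n\to\infty$, uniformly over all controllers.*

1. *(Leading constant) For every $0<\varepsilon<1$ and every $C\ge C_0(k,L,\rho,\varepsilon)$,*
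$$\sup_t\|x(t)\|>\exp\sqrt{2(1-\varepsilon)k\log L\,\log n}.$$
2. *(Full actuation) For every $C\ge1$, and with $B=LI$ known to the controller,*
$$\sup_t\|x(t)\|>\exp\Big(\tfrac15\sqrt{\log L\,\log n}\Big).$$

Define the *minimax overshoot* $P_n^*$, for $m=n$, as the infimum of all $P$ for which some controller keeps the overshoot at most $P$ with probability at least $1/2$. The guarantee must hold for every system in Assumption 1 and every fixed initial state and disturbance sequence. The two theorems give $\log P_n^*=\Theta(\sqrt{\log n})$ for every choice of $(k,L,C,\rho)$, and
$$\sqrt{2k\log L}\ \le\ \sup_{C}\,\liminf_{n\to\infty}\frac{\log P_n^*}{\sqrt{\log n}}\ \le\ \sup_{C}\,\limsup_{n\to\infty}\frac{\log P_n^*}{\sqrt{\log n}}\ \le\ \sqrt{2(k+1)\log L}.\tag{5}$$

The exponent has a simple interpretation. At time $t$ the signals have size $L^t$ and the noise has size one, so each state equation yields about $t\log L$ nats. The total reaches $k\log n$ when $\frac12T^2\log L=k\log n$. At that moment $L^T=\exp\sqrt{2k\log L\log n}$. Theorem 2 says that feedback cannot improve on this accounting. Any signal that is informative about the unknown links also passes through them, and it keeps growing until they have been found. The extra $1$ in $k+1$ comes from a union bound over the $n$ equations.

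**Remark 1.** The same experiment recovers the graph when the inputs reach it. Suppose that, for known constants $r_0$ and $c_0$, every $2k$-sparse vector $v$ satisfies $\|v\|\le c_0\max_{j<r_0}\|v^\top A^jB\|_1$. Suppose also that the nonzero entries of $[A\ \ B]$ have magnitude at least a known constant $\Psi_{\min}$. Proposition 1 below, with $r=r_0$ and $\eta$ small, shows that thresholding $[\hat A\ \ \hat B]$ at $\Psi_{\min}/2$ gives the exact support after $\sqrt{2\Lambda/\log L}+O(1)$ steps.

### 3.1 Comparison to prior art

The sparse results [1–4] assume a stable open or closed loop and an incoherence or identifiability condition. They do not bound the transient considered here. Their stability conditions use the Euclidean norm. We use the $\ell_\infty$ norm, which suits limits on individual states.

Chen and Hazan [7] stabilize unknown controllable systems under adversarial noise, with exponential upper and lower bounds on the cost. The use of geometrically growing probes followed by convex synthesis comes from their work. They probe one input at a time and make each probe dominate the existing state. Here all inputs are probed together, and the probes grow only as fast as the plant can. Information is extracted from the full precision of each observation, which produces the square root in (4).

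Hu, Wierman and Qu [8] and Zhang, Nakahira and Qu [9] avoid exponential dependence on $n$ when there are few unstable modes. The bound in [9] is exponential in the number of unstable modes and in $m$. In a network, both may be proportional to $n$. Yu, Ho and Wierman [10] give a distributed stabilization algorithm for controllable networks whose graph is known. Theorem 2 shows that a bound independent of $n$ is impossible when the graph is unknown. Ho [11] finds the exact minimax peak for a scalar plant. We are not aware of an earlier subpolynomial upper bound, or superpolylogarithmic lower bound, for the class in Assumption 1.

Step 2 is set-membership estimation [12] with a sparsity constraint. The balance between information and unstable growth is familiar from data-rate theorems [13], although here the information rate is itself set by the size of the state. Chains of unactuated states were used for hardness results by Tsiamis et al. [14]. The chains in our construction have constant length, so the dependence on $n$ comes entirely from the unknown graph.

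### 3.2 Stabilizability

Some quantitative condition such as A3 is needed. If $B=0$ and $A$ is $L$ times a shift matrix, the system is sparse and stable, yet its overshoot can be $L^{n-1}$. On the other hand, if $L<1$, zero input keeps the state below $1/(1-L)$ and nothing has to be learned.

Assumption 1 does not make the system identifiable, since states that the inputs cannot reach may remain at zero throughout Step 1. The fitted pair $(\hat A,\hat B)$ may therefore be far from $(A,B)$ and may fail to be stabilizable. This is the reason for the repair in (3), which retains only the input response of the fitted model. The existence of $K_0$ guarantees that errors outside this response cannot destabilize the loop.

## 4 Conclusions

For sparse systems, an initial stabilizing controller can be learned on the trajectory itself. The minimax overshoot is $\exp\Theta(\sqrt{\log n})$, which is below every power of $n$ and above every power of $\log n$.

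Several questions remain. We have not closed the gap between $k$ and $k+1$ in (5), nor found the leading constant for small $C$. The constant $\Gamma$ is large and has not been optimized. The controller is centralized, and we do not know whether subpolynomial overshoot is possible with a running time whose exponent is independent of $k$.

## Appendix A: Proof of Theorem 1

We first show that Step 2 learns the input response, and then that this suffices for Step 3. The following lemma lets us use almost every time step, even when a modeling error becomes visible only after a delay.

**Lemma 1.** *Let $(g_j)_{j\in\mathbb Z}$ be real numbers with $g_j=0$ for $j<0$, $|g_j|\le\bar g$ for all $j$, and $\max_{j\le r}|g_j|\ge\gamma>0$. There are $j_*\in\{0,\dots,r\}$ and $c=c(\bar g,\gamma,r)\in(0,1]$ such that, for every $M\ge1$,*
$$\big|\det(g_{j_*+a-b})_{0\le a,b<M}\big|\ge c^M.$$

*Proof.* See Appendix C.1. ∎

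**Proposition 1.** *Assume A1 and A2, and fix $r\ge1$ and $0<\eta<1$. There is $\Gamma_0=\Gamma_0(k,L,r,\eta)$ such that, if $T\ge\sqrt{2\Lambda/\log L}+\Gamma_0$, then with probability at least $1-\delta$ every possible outcome of Step 2 satisfies*
$$\|\hat B-B\|\le\eta,\qquad\|(\hat A-A)A^jB\|\le\eta\quad(0\le j<r).\tag{6}$$
*This holds for the probe $L^t\xi(t)$ when $(x(0),w)$ is independent of $\xi$. For the probe $L^{2t}\xi(t)$, it holds simultaneously for all $(x(0),w)$.*

*Proof.* Write the probe as $R^t\xi(t)$ with $R\in\{L,L^2\}$, and let $\phi(t)$ stack $x(t)$ and $u(t)$. By induction,
$$\|x(t)\|\le(2t+1)R^t\ \ (t\le T),\qquad\|\phi(t)\|\le(2T+1)R^T\ \ (t<T).\tag{7}$$

*A fixed error.* Let $\Delta=[\Delta_x\ \ \Delta_u]$ be the difference of two rows that satisfy A1 and A2. Put $h_0=\Delta_u$ and $h_j=\Delta_xA^{j-1}B$ for $j\ge1$. Then $\|h_j\|_1\le2L^{j+1}$, the row $h_j$ has at most $2k^{j+1}$ nonzero entries, and
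$$\Delta\phi(t)=\sum_{j=0}^th_ju(t-j)+e(t).$$
Here $e(t)$ depends only on $x(0)$ and $w$, and $|e(t)|\le 2L^{t+2}/(L-1)$.

Let $\eta_0=\eta/(4k^{r+1})$. Call $\Delta$ *visible* if $|(h_j)_l|\ge\eta_0$ for some $j\le r$ and some input $l$. Fix a visible $\Delta$ and such an $l$. Apply Lemma 1 to $g_j=R^{-j}(h_j)_l$, with $\bar g=2L$ and $\gamma=\eta_0R^{-r}$.

Assume $T>r$. Condition on all entries of $\xi$ except $\xi_l(0),\dots,\xi_l(T-1-j_*)$. The vector with entries
$$Y_t=R^{-t}\sum_{j=0}^th_ju(t-j),\qquad j_*\le t<T,$$
is an affine function of the remaining variables, and its matrix is the one in Lemma 1. Its density is therefore at most $c^{-T}$.

Consider the event
$$|\Delta\phi(t)|\le3\quad\text{for all }t<T.\tag{8}$$
If $R=L$, condition also on $(x(0),w)$. Then (8) confines each $Y_t$ to a fixed interval of length $6L^{-t}$. If $R=L^2$, then (8), for any admissible $(x(0),w)$, implies $|Y_t|\le(3+|e(t)|)L^{-2t}=O(L^{-t})$. In either case the probability is at most
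$$c^{-T}\prod_{t=j_*}^{T-1}O(L^{-t})\le e^{O(T)}L^{-T^2/2}.$$

*All errors.* Put $\omega=\eta/\big(2(2T+1)R^T\big)$. At most $(n+m)^k(2kL/\omega+1)^k$ rows satisfy A1 and A2 and have entries in $(\omega/k)\mathbb Z$. Take a union bound over the differences between these rows and the $n$ true rows. The probability that some visible difference satisfies (8) is at most
$$(n+m)^{k+1}e^{\kappa T}L^{-T^2/2},$$
where $\kappa$ depends only on $(k,L,r,\eta)$. This is at most $\delta$ if $\Gamma_0=r+1+2\kappa/\log L$.

Suppose that no visible difference satisfies (8). Take a row of $[\hat A\ \ \hat B]$ and round its entries toward zero onto the grid. This preserves A1 and A2 and moves the row by at most $\omega$ in $\ell_1$. By (1), (2) and (7), the difference between the rounded row and the true row satisfies (8). It is therefore not visible, so $\|h_j\|_1\le2k^{r+1}\eta_0=\eta/2$ for $j\le r$. Undoing the rounding changes $h_j$ by at most $\omega L^r\le\eta/2$. This proves (6). ∎

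Put $F=A^H$, $G=[A^{H-1}B\ \cdots\ B]$ and $G_j=F^jG$. Both $\|F\|$ and $\|G\|$ are at most $\mu$.

**Proposition 2.** *Assume A2 and A3, and suppose that $\|\hat G_j-G_j\|\le\zeta$ for $0\le j\le s$. Then (3) is feasible, and every solution satisfies*
$$\|(F+GK)^q\|\le16\mu\,(3/4)^{\lfloor q/(s+1)\rfloor}\qquad(q\ge0).\tag{9}$$

*Proof.* Let $\bar K$ stack the matrices $K_0(A+BK_0)^j$, $0\le j<H$. Then $\|\bar K\|\le C$, and $E:=F+G\bar K=(A+BK_0)^H$ has norm at most $1/4$. Since $C\zeta\le1/8$, the pair $(F,\bar K)$ satisfies (3).

Let $(\tilde F,K)$ be any solution, and put $Z=F-\tilde F$. The constraints give
$$\|\tilde F+GK\|\le\tfrac12,\qquad\|Z\|\le2\mu,\qquad\|ZF^jG\|\le4\mu\zeta\quad(j<s).$$
The identity $E^j=F^j+\sum_{i<j}F^iG\bar KE^{j-1-i}$ transfers the last bound from $F$ to the contraction $E$:
$$\|ZE^jG\|\le4\mu\zeta\big(1+\tfrac43C\mu\big)\le10C\mu^2\zeta\qquad(j<s).$$

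Fix a vector $X_0$. Let $X_q=(F+GK)^qX_0$ for $q\ge0$ and $X_q=0$ for $q<0$. Let $W_{-1}=X_0$ and $W_q=0$ otherwise. For every integer $q$,
$$X_{q+1}=EX_q+G(K-\bar K)X_q+W_q.$$
Iterating $s$ times yields
$$X_q=E^sX_{q-s}+\sum_{j<s}E^j\big(G(K-\bar K)X_{q-1-j}+W_{q-1-j}\big).$$
Multiply by $Z$ and use $2\mu4^{-s}\le1/8$ and $20sC^2\mu^2\zeta=1/8$. This gives
$$\|ZX_q\|\le\tfrac14\max_{1\le j\le s}\|X_{q-j}\|+3\mu\max_{1\le j\le s}\|W_{q-j}\|.$$
We also have $X_{q+1}=(\tilde F+GK)X_q+ZX_q+W_q$, and hence
$$\|X_{q+1}\|\le\tfrac34\max_{0\le j\le s}\|X_{q-j}\|+4\mu\max_{0\le j\le s}\|W_{q-j}\|.$$
By induction, $\|X_q\|\le16\mu\|X_0\|$ for all $q$. The last term vanishes for $q\ge s$, so the bound contracts by $3/4$ every $s+1$ steps. ∎

*Proof of Theorem 1.* Apply Proposition 1 with $r=(s+1)H$, $\eta=\zeta/(HrL^r)$ and the least admissible $T$. From (6) and
$$\hat A^{j+1}\hat B-A^{j+1}B=\hat A(\hat A^j\hat B-A^jB)+(\hat A-A)A^jB,$$
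we obtain $\|\hat A^j\hat B-A^jB\|\le(j+1)L^j\eta$ for $j<r$. Thus $\|\hat G_j-G_j\|\le\zeta$ for $j\le s$, and (9) holds.

The sampled state obeys
$$x(T+(q+1)H)=(F+GK)x(T+qH)+\bar w_q,\qquad\|\bar w_q\|\le\mu.$$
Within each period, states and inputs are bounded by $\mu\big((1+C)\|x(T+qH)\|+1\big)$. Summing (9) proves the second statement. Combining it with (7) bounds all states and inputs by $O(TR^T)$. This is (4) for $R=L$, and (4) with a doubled exponent for $R=L^2$. ∎

## Appendix B: Proof of Theorem 2

Both constructions contain $p$ states of the form
$$y_i(t+1)=f_t(J_i)+c_i(t)+w_i(t),\qquad f_t(J)=\frac Ld\sum_{j\in J}z_j(t).\tag{10}$$
The $J_i$ are independent uniform $d$-element subsets of $[p]$, and they are the only unknown part of the system.

Condition on the controller's seed and on all disturbances other than the $w_i$ in (10). Every estimate below is uniform in their values. The state and input at time $t$, including $z(t)$ and $c(t)$, are then functions of $y(0),\dots,y(t)$ that do not involve the $J_i$. Let $\mathcal F_t$ be generated by $y(0),\dots,y(t)$. Let $\mathcal G_{i,t}$ be generated by $\mathcal F_t$, $J_i$ and the whole sequence $w_i(\cdot)$. Define
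$$\mathcal V_i(t)=\{J:\ |y_i(t'+1)-f_{t'}(J)-c_i(t')|\le1\text{ for all }t'<t\},$$
$$\sigma_i(t)^2=\operatorname{Var}(y_i(t+1)\mid\mathcal F_t).$$
Thus $\mathcal V_i(t)$ lists the candidates for $J_i$ that the data have not excluded. The next lemma says that this list can shrink quickly only if $y_i$ is hard to predict.

**Lemma 2.**

1. *Given $\mathcal F_t$, the $J_i$ are independent and uniform on the sets $\mathcal V_i(t)$. Given $\mathcal G_{i,t}$, the variables $y_l(t+1)$, $l\ne i$, are independent with variances $\sigma_l(t)^2$.*
2. *For $\alpha>0$, call $i$ **typical** if*
$$|\mathcal V_i(t)|\ge p^{-\alpha}\binom pd\prod_{t'<t}\frac1{\pi\sigma_i(t')}\quad\text{for all }t.$$
*Each $i$ is typical with probability at least $1-p^{-\alpha/2}$.*

*Proof.* See Appendix C.2. ∎

By the first part, $\sigma_i(t)^2$ equals $1/3$ plus the variance of $f_t$ over $\mathcal V_i(t)$. Hence, for $P\ge1$,
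$$1/\sqrt3\le\sigma_i(t)\le2LP\qquad\text{whenever }\|z(t)\|\le P.\tag{11}$$
Moreover, let $(I_a,I_a')$ be pairs of members of $\mathcal V_i(t)$, with no member used twice. Since $(v-c)^2+(v'-c)^2\ge(v-v')^2/2$ for all reals $v,v',c$,
$$\sigma_i(t)^2\ge\frac1{2|\mathcal V_i(t)|}\sum_a\big(f_t(I_a)-f_t(I'_a)\big)^2.\tag{12}$$

### B.1 The leading constant

**Constants.** Put $\alpha=\varepsilon/7$, $\beta=\alpha/6$ and $\beta'=8^{-1/\beta}/k$. Let $D\ge2/(\beta\beta')$ be a power of two. Choose an integer $\tau\ge2+\log_2D$ so large that
$$\chi:=\tau\log L-\log(8kD)\ge(1-\alpha)\tau\log L.\tag{13}$$
None of these depends on $n$. Let $p=\lfloor n/(2D+\tau)\rfloor$.

**A mixing graph.** There are permutations $\nu_1,\dots,\nu_D$ of $[p]$ such that the sets $\mathcal N_j=\{\nu_1(j),\dots,\nu_D(j)\}$ have the following property:

> (M) Every $Y\subseteq[p]$ with $|Y|\ge\beta p$ is disjoint from fewer than $\beta'p$ of the sets $\mathcal N_j$.

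Indeed, fix $Y$ and a set $Q$ with $|Q|\ge\beta'p$. Independent uniform permutations all map $Q$ outside $Y$ with probability at most $(1-\beta)^{D\beta'p}\le e^{-2p}$. There are at most $4^p$ pairs $(Y,Q)$, and $4e^{-2}<1$.

**The system.** For $i\in[p]$, introduce two states:
$$y_i(t+1)=\frac Lk\sum_{j\in J_i}z_j(t)+w_i(t),\qquad a_i(t+1)=Lu_i(t)+\text{noise}.$$
This is (10) with $d=k$ and $c=0$.

For each $j\in[p]$, build a separate binary tree of unactuated states. Its bottom level has $D$ states, of which the $l$-th is driven by $y_{\nu_l(j)}$ and $a_{\nu_l(j)}$. Each higher state is driven by its two children. All these coefficients equal $L/2$. Append to the root a chain with coefficients $L$, so that the total number of levels is $\tau-1$, and call the last state $z_j$. Then
$$z_j(t+\tau-1)=\frac{L^{\tau-1}}{2D}\sum_{l=1}^D\big(y_{\nu_l(j)}(t)+a_{\nu_l(j)}(t)\big)+O(1),\tag{14}$$
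where the last term consists of disturbances that have already been fixed. At most $n$ states are used. Pad with zero rows and columns to obtain $n$ states and $n$ inputs.

Conditions A1 and A2 hold by construction. For A3, let $K_0$ be the feedback $u_i=-\frac1k\sum_{j\in J_i}z_j$. Without noise it makes $y_i+a_i=0$ after one step, so $(A+BK_0)^{\tau+1}=0$. Also $\|K_0\|=1$ and $\|A+BK_0\|\le L$. Thus A3 holds for $C\ge C_0:=(L/\rho)^\tau$.

**Amplification.** Let $P=\exp\sqrt{2(1-7\alpha)k\log L\log n}$, so that $P=p^{o(1)}$. Let $\bar\sigma(t)$ be the $\lceil\beta p\rceil$-th largest of the numbers $\sigma_i(t)$, and put
$$Q(t)=\{j:\ \sigma_l(t)<\bar\sigma(t)\text{ for all }l\in\mathcal N_j\}.$$
By (M), $|Q(t)|<\beta'p$. The next lemma shows that unpredictability is amplified on each passage around the loop, as long as many candidates survive.

**Lemma 3.** *Fix $i$ and $t$. Outside an event of probability $\exp(-p^{\alpha-o(1)})$, the three conditions*

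- *$\|z(t)\|\le P$ and $\|a(t+1)\|\le P$,*
- *$|\mathcal V_i(t+\tau)|\ge p^{2\alpha k}$,*
- *at least half of the members of $\mathcal V_i(t+\tau)$ are disjoint from $Q(t)$,*

*together imply $\sigma_i(t+\tau)\ge e^\chi\bar\sigma(t)$.*

*Proof.* See Appendix C.3. ∎

Put $b=\log(2\pi LP)$ and $T=\tau(\lfloor b/\chi\rfloor+1)$. By (13), for large $n$,
$$\frac{\tau b^2}{2\chi}+\tau b\le\Big(\frac{1-7\alpha}{1-\alpha}+o(1)\Big)k\log p<(1-5\alpha)k\log p,\qquad Tb\le2k\log p.\tag{15}$$

With probability $1-o(1)$, the following three events all occur.

**(E1)** The implication in Lemma 3 holds for all $i$ and all $t\le T$. This follows from a union bound.

**(E2)** All but $\beta p$ indices are typical. This follows from Lemma 2 and Markov's inequality.

**(E3)** For every $t$, the third condition of Lemma 3 fails for at most $4\beta p$ indices.

To prove (E3), let $\mathcal H$ be the event that every set of size at most $\beta'p$ meets fewer than $\beta p$ of the $J_i$. A union bound gives $\mathbb P(\mathcal H^c)\le4^p(k\beta')^{\beta p}=2^{-p}$. By Doob's maximal inequality, $\mathbb P(\mathcal H^c\mid\mathcal F_t)\le\beta$ for all $t$, except with probability $2^{-p}/\beta$. Since $Q(t)$ is $\mathcal F_t$-measurable, we then have
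$$\sum_i\mathbb P\big(J_i\cap Q(t)\ne\emptyset\mid\mathcal F_{t+\tau}\big)\le2\beta p.$$
At most $4\beta p$ terms exceed $1/2$, which is (E3).

**Conclusion.** Suppose that (E1)–(E3) hold and the overshoot is at most $P$. We derive a contradiction. Put
$$\ell(t)=\log(\pi\bar\sigma(t)),\qquad S(t)=\sum_{t'<t}\ell(t').$$
By (11), every $\log(\pi\sigma_i(t))$ lies in $[0,b]$. We claim that
$$t+\tau\le T\ \text{ and }\ S(t+\tau)\le(1-5\alpha)k\log p\quad\Longrightarrow\quad\ell(t+\tau)\ge\ell(t)+\chi.\tag{16}$$

At each time, fewer than $\beta p$ of the $\sigma_i$ exceed $\bar\sigma$. Under the hypothesis of (16), it follows that
$$\frac1p\sum_i\sum_{t'<t+\tau}\log(\pi\sigma_i(t'))\le S(t+\tau)+\beta Tb\le(1-4\alpha)k\log p.$$
By Markov's inequality, the inner sum is at most $(1-3\alpha)k\log p$ for at least $\alpha p$ indices. Each typical index among them satisfies, for large $n$,
$$|\mathcal V_i(t+\tau)|\ge k^{-k}p^{3\alpha k-\alpha}\ge p^{2\alpha k}.$$
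After removing the exceptions in (E2) and (E3), at least $(\alpha-5\beta)p=\beta p$ indices remain. By (E1), each has $\sigma_i(t+\tau)\ge e^\chi\bar\sigma(t)$. This proves (16).

If $S(T)\le(1-5\alpha)k\log p$, then (16) gives $\ell(T)\ge\chi T/\tau>b$, which is impossible. So there is a largest $t_*<T$ with $S(t_*)\le(1-5\alpha)k\log p$. For $t\le t_*$, repeated use of (16) gives
$$\ell(t)\le b-\chi\lfloor(t_*-t)/\tau\rfloor.$$
Consequently,
$$(1-5\alpha)k\log p<S(t_*+1)\le\tau\sum_{j\ge0}\max\{b-j\chi,0\}\le\tau b+\frac{\tau b^2}{2\chi}.$$
This contradicts (15). ∎

### B.2 Full actuation

Let $x_i(t+1)=Lx_{J_i}(t)+Lu_i(t)+w_i(t)$, with the $J_i$ independent and uniform on $[n]$. Assumption 1 holds for all $k\ge2$ and $C\ge1$, with $K_0=-A/L$. This is (10) with $p=n$, $d=1$, $y=z=x$ and $c=Lu$. Put
$$T=\Big\lfloor\tfrac12\sqrt{\log n/\log L}\Big\rfloor,\qquad P=L^{T/2},\qquad\gamma=\tfrac12(1-L^{-1/2}),$$
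and redefine $Q(t)=\{i:\sigma_i(t)^2<L^{3t/2}/3\}$. Then $Q(0)=\emptyset$.

Fix $i$ and $t<T$, and condition on $\mathcal G_{i,t}$. This determines $\mathcal V_i(t+1)$ and $Q(t)$. Suppose that

- $\|x(t)\|\le P$ and $\|u(t)\|\le3P$,
- $|\mathcal V_i(t+1)|\ge\sqrt n$,
- at most a fraction $\gamma$ of $\mathcal V_i(t+1)$ lies in $Q(t)$.

Pair up the members of $\mathcal V_i(t+1)$ outside $Q(t)\cup\{i\}$, leaving out at most one. By Lemma 2, the squared differences of $f_{t+1}$ over these pairs are independent. Each is $O(P^2)=n^{o(1)}$ and has mean at least $2L^{2+3t/2}/3$. Hoeffding's inequality, with relative deviation $1/\log n$, and (12) give
$$\sigma_i(t+1)^2\ge(1-\gamma-o(1))L^{2+3t/2}/3\ge L^{3(t+1)/2}/3,$$
except with probability $\exp(-n^{1/2-o(1)})$. So, with probability $1-o(1)$, the three conditions imply $i\notin Q(t+1)$ for all $i$ and all $t<T$.

Two further events have probability $1-o(1)$. First, by Lemma 2 with $\alpha=1/4$, at most $n^{15/16}$ indices are atypical. Second, for large $n$, the probability that some value occurs more than $\log n$ times among the $J_i$ is at most $n/\lfloor\log n\rfloor!\le n^{-2}$. Doob's inequality, used as in (E3), then gives
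$$\sum_i\mathbb P(J_i\in Q(t)\mid\mathcal F_{t+1})\le|Q(t)|\log n+1\qquad\text{for all }t.$$

Suppose that all these events occur and the overshoot is at most $P$. The dynamics force $\|u(t)\|\le3P$. Every typical index has $|\mathcal V_i(t)|\ge n^{3/4}(2\pi LP)^{-T}\ge\sqrt n$ for $t\le T$, because $P^T\le n^{1/8}$. Therefore
$$|Q(t+1)|\le n^{15/16}+\big(|Q(t)|\log n+1\big)/\gamma\qquad(t<T).$$
Since $T=O(\sqrt{\log n})$, we obtain $|Q(T)|\le n^{15/16+o(1)}<n$. Some index thus has $\sigma_i(T)^2\ge L^{3T/2}/3>(2LP)^2$, contradicting (11). Finally, $\log P\ge\frac15\sqrt{\log L\log n}$ for large $n$. ∎

## Appendix C: Proof of Auxiliary Lemmas

### C.1 Proof of Lemma 1

We find a radius at which one term of $\sum_jg_j\lambda^j$ dominates the rest, by the classical maximal-term argument for power series. Put $\lambda_0=16^{-r}\gamma/(10\bar g)$. Let $j_*$ maximize $|g_j|\lambda_0^j4^{j^2}$ over $0\le j\le r$, and set
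$$\lambda=16^{j_*}\lambda_0\le\frac{\gamma}{10\bar g}\le\frac1{10},\qquad v=|g_{j_*}|\lambda^{j_*}.$$
Maximality gives $|g_j|\lambda^j\le4^{-(j-j_*)^2}v$ for $0\le j\le r$. In particular, $v\ge\gamma\lambda^r$. The terms with $j>r$ sum to at most $2\bar g\lambda^{r+1}\le v/5$. Hence
$$\sum_{j\ne j_*}|g_j|\lambda^j\le\Big(2\sum_{l\ge1}4^{-l^2}+\frac15\Big)v\le\frac34v.$$

The matrix in the lemma is diagonally similar to $(g_{j_*+a-b}\lambda^{a-b})_{a,b}$. This matrix has diagonal entries $g_{j_*}$ and off-diagonal absolute row sums at most $\frac34|g_{j_*}|$. By Gershgorin's theorem, all its eigenvalues have modulus at least $|g_{j_*}|/4\ge\gamma\lambda_0^r/4$. Take $c=\min\{1,\gamma\lambda_0^r/4\}$. ∎

### C.2 Proof of Lemma 2

Given $(J_1,\dots,J_p)$, the density of $(y(1),\dots,y(t))$ is
$$2^{-pt}\prod_i\mathbf 1\{J_i\in\mathcal V_i(t)\}.$$
Bayes' rule gives the product form of the posterior. The disturbances from time $t$ onward are independent of $\mathcal F_t$ and of the $J_i$. The earlier values of $w_i$ are determined by $\mathcal F_t$ and $J_i$. This proves the first part.

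Let $\varphi$ be the conditional density of $y_i(t+1)$ given $\mathcal F_t$, with mean $\bar y$ and variance $\sigma^2=\sigma_i(t)^2$. By the first part,
$$\frac{|\mathcal V_i(t+1)|}{|\mathcal V_i(t)|}=2\varphi(y_i(t+1)).$$
The Cauchy–Schwarz inequality gives
$$\Big(\int\sqrt{\varphi(y)}\,dy\Big)^2\le\int\varphi(y)\Big(1+\frac{(y-\bar y)^2}{\sigma^2}\Big)dy\ \int\frac{dy}{1+(y-\bar y)^2/\sigma^2}=2\pi\sigma.$$
Thus $\mathbb E\big[(|\mathcal V_i(t)|/|\mathcal V_i(t+1)|)^{1/2}\mid\mathcal F_t\big]\le(\pi\sigma_i(t))^{1/2}$. It follows that
$$\bigg(\frac{|\mathcal V_i(0)|}{|\mathcal V_i(t)|\prod_{t'<t}\pi\sigma_i(t')}\bigg)^{1/2}$$
is a nonnegative supermartingale starting at $1$. The probability that it ever exceeds $p^{\alpha/2}$ is at most $p^{-\alpha/2}$. ∎

### C.3 Proof of Lemma 3

By (14), the vectors $z(t')$ with $t'\le t+\tau-1$ are $\mathcal F_t$-measurable. Hence $y_i(1),\dots,y_i(t+\tau)$ and $\mathcal V:=\mathcal V_i(t+\tau)$ are $\mathcal G_{i,t}$-measurable. So are $a(t+1)$ and $Q(t)$. Condition on $\mathcal G_{i,t}$ and assume the three conditions of the lemma. The only randomness left in $z(t+\tau)$ comes from the independent variables $y_l(t+1)$, $l\ne i$. Moreover, $\|z(t+\tau)\|=O(P)$.

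A *sunflower* is a family of distinct sets whose pairwise intersections all equal one set, its kernel. The parts outside the kernel are its *petals*. The Erdős–Rado lemma [15] states that any family of more than $k!(M'-1)^k$ distinct $k$-element sets contains a sunflower with $M'$ members.

Let $M=\lceil p^\alpha\rceil$ and $M'=2MkD^2+D$. The petals of a sunflower of $M'$ sets of size $k$ are nonempty and disjoint. Define the *neighborhood* of a petal as the union of the $\mathcal N_j$ over its elements $j$. Each index belongs to at most $D$ of the sets $\mathcal N_j$. So at most $D$ neighborhoods contain $i$, and each neighborhood meets at most $kD^2$ neighborhoods, counting itself. We can therefore greedily select $2M$ members whose petals have pairwise disjoint neighborhoods that avoid $i$. Call such a selection a *group*.

Repeatedly remove groups from the members of $\mathcal V$ that are disjoint from $Q(t)$. This can continue until at most $k!(M')^k=O(p^{\alpha k})$ of them remain. For large $n$, the groups therefore cover at least $|\mathcal V|/4$ members. They can be chosen by a fixed rule, so they are determined by $\mathcal G_{i,t}$.

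Split a group into $M$ pairs $(I_a,I_a')$, and put $X_a=f_{t+\tau}(I_a)-f_{t+\tau}(I'_a)$. The kernel cancels, so the $X_a$ depend on disjoint sets of the variables $y_l(t+1)$ and are independent. By (14), every variable in either of the two neighborhoods enters $X_a$ with a coefficient of magnitude at least $L^\tau/(2kD)$. Since the petals avoid $Q(t)$, each neighborhood contains an index $l$ with $\sigma_l(t)\ge\bar\sigma(t)$. Thus
$$\mathbb E[X_a^2\mid\mathcal G_{i,t}]\ge2v^2,\qquad v=\frac{L^\tau\bar\sigma(t)}{2kD}.$$

We have $|X_a|=O(P)=p^{o(1)}$, and $v$ is bounded below by a positive constant. Hoeffding's inequality gives $\sum_aX_a^2\ge Mv^2$, except with probability $\exp(-p^{\alpha-o(1)})$. A union bound over the at most $p^k$ groups preserves this form.

The groups contain at least $|\mathcal V|/8$ pairs in total. By (12),
$$\sigma_i(t+\tau)^2\ge\frac1{2|\mathcal V|}\cdot\frac{|\mathcal V|}8\,v^2=\Big(\frac{L^\tau\bar\sigma(t)}{8kD}\Big)^2=e^{2\chi}\bar\sigma(t)^2.$$
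This completes the proof. ∎
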